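# ORBIT-EQUIVARIANCE ON ALMOST ALL SYMMETRIC GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orbit-equivariant graph neural networks (GNNs) can give different outputs to similar nodes, but their guarantees depend on finding the symmetries of the input. The success of the Weisfeiler-Leman algorithm on almost all graphs does not help here, because almost all graphs have no symmetry to break. We prove average-case guarantees under an arbitrary prescribed symmetry. Take any permutation group and any graph invariant under it, and flip each orbit of node pairs independently with a small probability. First, if the group has $r$ orbits, a flip probability of order $(\log r)/r$ suffices for 1-WL to identify them, and this order is optimal. Second, marking $24b$ nodes and refining twice leaves color classes of size $O_b(t^{4b})$, where $t$ measures how many nodes $b$ random marks would confuse if the hidden orbits of pairs were visible. This gives polynomial-time canonical labelling whenever $t$ is bounded, a condition met by many intransitive groups, by groups of exponential order, and by symplectic groups of bounded dimension. We obtain a GNN that is orbit-equivariant on every graph and universal on almost all graphs with any such symmetry.

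## 1 INTRODUCTION

Message-passing GNNs are equivariant, and they distinguish no more nodes than the Weisfeiler-Leman (1-WL) algorithm does (Morris et al., 2019; Xu et al., 2019). Equivariance forces equal outputs on similar nodes, which rules out tasks such as replacing one of three interchangeable atoms. Morris, Cuenca Grau & Horrocks (2024) therefore introduced *orbit-equivariance*, under which only the multiset of outputs on each orbit must be independent of the node order. Their two new architectures have this property on graphs whose orbits 1-WL identifies. They report that this covers all but 5 of 202579 molecules, and they leave open how expressive the architectures are.

The usual explanation for such observations is that 1-WL separates all nodes of almost every graph (Babai & Kučera, 1979; Babai et al., 1980). It still does so when an arbitrary graph is slightly perturbed (Gaudio et al., 2025; Anastos et al., 2024), and a related result holds for random regular graphs (Isaev et al., 2026). All these theorems produce graphs without symmetry, on which orbit-equivariance is just equivariance.

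Less is known about graphs that do have symmetry. Morris & Spiga (2021) determine the automorphism group of almost every Cayley digraph, and Su & Xia (2026) show that almost all vertex-transitive graphs are Cayley graphs. These are enumeration results. The closest algorithmic work we know is by Verbitsky & Zhukovskii (2023), who canonize almost all circulant graphs by refinement with one or two marked nodes. It treats a cyclic group acting regularly, and uses the Fourier transform on that group.

This paper treats arbitrary permutation groups, in a smoothed model whose noise preserves the symmetry. We show that the hypothesis of the existing orbit-equivariant architectures holds with high probability (Theorem 1). Our main result bounds, for every group, the symmetry left after marking a constant number of nodes and refining twice (Theorem 2). It assumes neither transitivity nor a bound on the order of the point stabilizers. We use it to build an architecture that is always orbit-equivariant and is universal with high probability (Theorem 3). None of the algorithms is told the group. All proofs are in Appendix A.

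## 2 BACKGROUND

**Graphs** Graphs have node set $V=\{1,\dots,n\}$, carry node labels, and have no loops. Everything below holds both for directed and for undirected graphs. We write $\sigma\cdot G$ for the image of $G$ under a permutation $\sigma$. The *orbits* of $G$ are those of its automorphism group, and nodes in one orbit are *similar*. A *canonical labelling* of an isomorphism-closed class assigns to each member $G$ a permutation $\varphi_G$ such that $\varphi_G\cdot G$ depends only on the isomorphism type of $G$. Logarithms are natural.

**Orbit-equivariance** A node-labelling function $f$ on a permutation-closed domain is *orbit-equivariant* if
$$\{\!\{f(\sigma\cdot G)_{\sigma(v)}\mid v\in O\}\!\}=\{\!\{f(G)_v\mid v\in O\}\!\}$$
for every graph $G$ in the domain, permutation $\sigma$ and orbit $O$ of $G$.

**Refinement** Starting from the labels, a round of 1-WL recolors each node by its color and the multiset of colors of its in-neighbors. *Orbit-1-WL* returns the stable partition. It never separates similar nodes. To *mark* a tuple $(z_1,\dots,z_M)$ is to append $\{i\mid z_i=v\}$ to the label of each node $v$.

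**Orbitals** Let $\Gamma$ be a permutation group on $V$. The *orbital* $\kappa(u,v)$ is the $\Gamma$-orbit of $(u,v)$. For undirected graphs we merge it with the orbit of $(v,u)$. A graph is $\Gamma$-invariant exactly when its labels are constant on $\Gamma$-orbits and its edge set is a union of orbitals. Let $\Delta(\Gamma)$ be the largest in-degree or out-degree of an orbital. This is the size of the largest orbit of a point stabilizer, up to a factor of two in the undirected case.

## 3 SMOOTHED SYMMETRIC GRAPHS

We first explain why we seek average-case guarantees. Suppose that the labels of a graph flag a nonempty set of nodes as candidates. A *selector* outputs 1 on exactly one candidate and 0 on all other nodes, as in the task of choosing one atom to replace. The argument of Gurevich (1997) gives the following.

**Proposition 1.** *There is a polynomial-time orbit-equivariant selector on all graphs if and only if all graphs have a polynomial-time canonical labelling.*

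A worst-case solution would thus put graph isomorphism in polynomial time. Independent noise on the edges avoids this difficulty only by destroying the symmetry, so we apply noise to whole orbitals.

**Definition 1.** *Let $G_0$ be a $\Gamma$-invariant graph and $0<p\le 1/2$. The **smoothed graph** $G\sim\mathcal G(\Gamma,G_0,p)$ is obtained from $G_0$ by flipping each off-diagonal orbital between present and absent, independently with probability $p$.*

For $p=1/2$, this is the uniform distribution on $\Gamma$-invariant graphs with the given labels. For trivial $\Gamma$, it is the usual smoothed model.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $\Gamma$ be any permutation group with $r\ge2$ orbits, and let $G\sim\mathcal G(\Gamma,G_0,p)$. Let $\delta$ be the probability that the orbit-1-WL partition, the orbits of $G$ and the orbits of $\Gamma$ do not all coincide.*

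1. *If $pr\ge C\log r$, then $\delta\le e^{-cpr}$.*
2. *If every point stabilizer of $\Gamma$ has at least $R$ orbits, then $\delta\le Cr^2/\sqrt{pR}$.*

*In particular, for fixed $p$ we have $\delta=O((\log R)^2/\sqrt R)$, uniformly over all groups.*

The bounds do not depend on the orbit sizes. For $r=1$ the three partitions always coincide. For trivial $\Gamma$, the threshold in part 1 is due to Anastos et al. (2024), who also determine its constant. Below this threshold, orbit-1-WL can return wrong orbits.

**Proposition 2.** *There are groups $\Gamma$ with $r\to\infty$ orbits and undirected graphs $G_0$ such that, for $p\le(\log r)/(2r)$, orbit-1-WL merges two orbits of $G$ with probability tending to 1.*

## 4 BREAKING SYMMETRY WITH FEW MARKS

Knowing the orbits does not make a model universal. If $\Gamma$ is transitive, for example, 1-WL sees nothing but the label and the degree. A universal model has to look inside the orbits.

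Suppose that the orbitals were visible as edge colors. A mark $z$ would then separate $v$ from $w$ whenever $\kappa(z,v)\ne\kappa(z,w)$, as in the work of Babai (1981); see also Bailey & Cameron (2011). The next definition measures how well random marks would do.

**Definition 2.** *Let $q(v,w)$ be the fraction of nodes $z$ with $\kappa(z,v)=\kappa(z,w)$. For an integer $b\ge2$, the **ambiguity** of $\Gamma$ is*
$$t_b(\Gamma)=\max\Big\{\max_{v}\sum_{w}q(v,w)^b,\ \ n\big(\Delta(\Gamma)/n\big)^b\Big\}.$$

The first term is the expected number of nodes, including $v$, that $b$ random marks would confuse with $v$. The second is small when no orbital is too dense.

The graph itself shows only one random bit per orbital, so $M$ marks create at most $2^M$ adjacency patterns. Our main theorem says that a second round of refinement makes up for this loss.

**Theorem 2.** *For each $b\ge2$ there is a constant $C_b$ with the following property. Every permutation group $\Gamma$ on $n$ nodes has a tuple $Z$ of $24b$ nodes such that, for all $\Gamma$-invariant $G_0$ and all $n^{-1/(100b^2)}\le p\le1/2$, the following holds with probability at least $1-n^{-8}$. After marking $Z$ in $G\sim\mathcal G(\Gamma,G_0,p)$ and running two rounds of 1-WL, every color class has at most $C_b\,t_b(\Gamma)^{4b}$ nodes.*

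The proof counts common neighbors of a node and a subset of the marks. These counts are polynomials in the orbital bits, and there may be far fewer bits than nodes. We show that, for two nodes $x,y$, the differences of their counts usually contain many disjoint monomials that no other monomial interferes with. Such polynomials rarely vanish together. For most $x$, the nodes $y$ for which this argument fails form a short list.

The next proposition gives groups of bounded ambiguity and shows the limits of any such theorem.

**Proposition 3.**

1. *Every group has $t_2(\Gamma)\le\Delta(\Gamma)$.*
2. *If $\Delta(\Gamma)\le n^{1-1/b}$ and $q(v,w)\le n^{-1/b}$ for all $v\ne w$, then $t_b(\Gamma)\le2$.*
3. *Let $m$ be even, let $F$ be a finite field with $|F|\ge4^{m+1}$, and let $\Gamma=\mathrm{Sp}_m(F)$ act on the nonzero vectors. Then $t_{m+1}(\Gamma)\le3$, yet any $m-1$ marks leave $|F|$ similar nodes in every invariant graph.*
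4. *If $\Gamma$ is generated by $n/2$ disjoint transpositions, then $t_2(\Gamma)\le2$, yet fewer than $n/2$ marks leave two similar nodes in every invariant graph.*

By part 1, for every group, 48 marks leave classes of size $O(\Delta^8)$. By part 3, the number of marks in Theorem 2 is optimal up to a constant factor. By part 4, bounded classes cannot be improved to singletons.

**Corollary 1.** *Fix $b\ge2$ and $t$. Let $t_b(\Gamma)\le t$, and let $G$ be as in Theorem 2.*

1. *With probability at least $1-n^{-8}$, $G$ belongs to a class that depends only on $b,t$, can be recognized in polynomial time, and has a polynomial-time canonical labelling.*
2. *Suppose also that $p$ and $\gamma>0$ are fixed and that $q(v,w)\le1-\gamma$ for all $v\ne w$. Then, with probability tending to 1, a constant number of marks and three rounds of 1-WL separate all nodes.*

## 5 A UNIVERSAL ORBIT-EQUIVARIANT GNN ARCHITECTURE

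Let $\mathcal C(M,K)$ be the class of graphs in which marking some $M$-tuple and refining twice leaves classes of size at most $K$. This is the class used in Corollary 1(1), and we write $\varphi_G$ for its canonical labelling.

**$(M,K)$-Canon-GNN**: if $G\in\mathcal C(M,K)$, append $\varphi_G(v)$ to the label of each node $v$. Otherwise, append 0. Then apply a GNN with global readout.

Combining canonical forms with neural networks is an established idea (Kaba et al., 2023; Dong et al., 2024). What is new is the guarantee that a polynomial-time canonization succeeds on symmetric inputs.

**Theorem 3.**

1. *With probability at least $1-\delta$, the graph of Theorem 1 lies in a domain on which all Orbit-Indiv-GNNs and $m$-Orbit-Transform-GNNs of Morris et al. (2024) are orbit-equivariant.*
2. *Every $(M,K)$-Canon-GNN is orbit-equivariant on all graphs. For fixed $M,K$, its preprocessing takes polynomial time.*
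3. *Fix $n$ and a finite label set. For every real-valued orbit-equivariant function $h$, some $(M,K)$-Canon-GNN approximates the multiset of outputs of $h$ to any given precision, on every orbit of every $n$-node graph in $\mathcal C(M,K)$.*
4. *If $t_b(\Gamma)\le t$, then the graph of Theorem 2 lies in $\mathcal C(24b,C_bt^{4b})$ with probability at least $1-n^{-8}$.*

## 6 CONCLUSION

We have given average-case guarantees for the graphs on which orbit-equivariance differs from equivariance. Under any prescribed symmetry with enough orbitals, 1-WL typically identifies the orbits. Under any symmetry of bounded ambiguity, a constant number of marks typically leads to a canonical labelling, and hence to a universal model that remains orbit-equivariant on all other inputs.

**Limitations** Theorem 2 is uninformative when $t_b(\Gamma)\ge n^{1/(4b)}$, as happens for large groups with boundedly many orbitals. Its constants are too large for practical use, and for circulant graphs the algorithm of Verbitsky & Zhukovskii (2023) is much faster. Smoothed graphs are denser than molecules. The polynomial running time concerns symmetry breaking; we do not bound the size of the network needed for a given target.

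## 7 REPRODUCIBILITY STATEMENT

The paper contains no experiments. Published results used in the proofs are stated where they are applied.

## REFERENCES

M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.

L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 113, 1981.

L. Babai, P. Erdős, and S. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9, 1980.

L. Babai and L. Kučera. Canonical labelling of graphs in linear average time. *FOCS*, 1979.

L. Babai and E. Luks. Canonical labeling of graphs. *STOC*, 1983.

R. Bailey and P. Cameron. Base size, metric dimension and other invariants of groups and graphs. *Bulletin of the London Mathematical Society*, 43, 2011.

K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal*, 135, 2006.

Z. Dong et al. Rethinking the power of graph canonization in graph representation learning with stability. *ICLR*, 2024.

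J. Gaudio, M. Rácz, and A. Sridhar. Average-case and smoothed analysis of graph isomorphism. *Annals of Applied Probability*, 2025.

Y. Gurevich. From invariants to canonization. *Bulletin of the EATCS*, 63, 1997.

M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, and M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.

S.-O. Kaba, A. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

J. Morris and P. Spiga. Asymptotic enumeration of Cayley digraphs. *Israel Journal of Mathematics*, 2021.

M. Morris, B. Cuenca Grau, and I. Horrocks. Orbit-equivariant graph neural networks. *ICLR*, 2024.

A. Razborov and E. Viola. Real advantage. *ACM Transactions on Computation Theory*, 5, 2013.

B. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6, 1961.

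N. Su and B. Xia. Almost all vertex-transitive graphs and digraphs are Cayley. arXiv:2611.23641, 2026.

O. Verbitsky and M. Zhukovskii. Canonization of a random circulant graph by counting walks. arXiv:2310.05788, 2023.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A PROOFS

Let $\xi_\omega\in\{0,1\}$ indicate whether the orbital $\omega$ is present in $G$. For off-diagonal orbitals these bits are independent and take each value with probability at least $p$. For diagonal orbitals they are 0.

We use the **Kolmogorov–Rogozin inequality** (Rogozin, 1961) in the following form. If each of $m$ independent, finitely valued real random variables takes no value with probability above $1-\theta$, then their sum takes no value with probability above $C_0/\sqrt{\theta m}$. Here $C_0$ is an absolute constant.

### A.1 Proposition 1

*Proof.* Given a canonical labelling, select the candidate with the least number. For any $\sigma$, the permutation $\varphi_G^{-1}\varphi_{\sigma\cdot G}\,\sigma$ is an automorphism of $G$. Hence the orbit of the selected node does not depend on the node order.

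Conversely, flag all nodes as candidates. At step $i$, apply the selector, append $i$ to the label of the selected node, and remove its flag. Suppose that $\sigma$ is an isomorphism between two current graphs, in which $v$ and $v'$ are selected. By orbit-equivariance, $\sigma^{-1}(v')$ is similar to $v$, so the updated graphs are again isomorphic. After $n$ steps, the appended numbers form a canonical labelling. □

### A.2 Theorem 1

**Lemma 1.** *There is an absolute $c_1>0$ such that a linear form in the off-diagonal bits with at least $m$ nonzero coefficients takes no value with probability above $(1+pm)^{-c_1}$.*

*Proof.* For $pm$ above a suitable constant, use the Kolmogorov–Rogozin inequality. Otherwise, condition on all but $m'=\min(m,\lfloor1/(2p)\rfloor)$ of the relevant bits. Among these, no bit is flipped with probability at least $1/2$, and exactly one is flipped with probability at least $pm'/2$. The form takes different values on these two events. So no value has probability above $1-\min(pm,1/4)/2$, which suffices when $pm$ is bounded. □

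*Proof of Theorem 1.* Let $V_1,\dots,V_r$ be the orbits of $\Gamma$. Each orbit of $G$ is a union of these, and each 1-WL class is a union of orbits of $G$. It therefore suffices to show that 1-WL separates the $V_i$.

**Part 1.** Let $d_{ij}$ be the number of in-neighbors in $V_j$ of a node of $V_i$. The stable coloring induces a partition $P$ of $\{1,\dots,r\}$ that is *equitable*: whenever $i,i'$ share a block,
$$\sum_{j\in B}d_{ij}=\sum_{j\in B}d_{i'j}\qquad\text{for every block }B.$$
We take a union bound over all $P$ that have a non-singleton block.

Fix such a $P$, and take $h'$ disjoint pairs $(i,i')$, each inside a block. Let $X$ be the set of their first elements, and let $S$ be the set of indices in none of these pairs. Expose all bits except those between $V_i$ and $V_j$ with $i\in X$ and $j\in S$. Equitability now prescribes the value of $\sum_{j\in B\cap S}d_{ij}$ for each $i\in X$ and each block $B$. These linear forms use disjoint sets of unexposed bits, and each has at least $|B\cap S|$ nonzero coefficients. By Lemma 1,
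$$\Pr[P\text{ is equitable}]\le\exp\Big(-c_1h'\sum_B\log(1+p|B\cap S|)\Big).\tag{1}$$

Let $h\ge1$ be the size of a largest family of disjoint pairs inside blocks. At most $3h$ indices lie in non-singleton blocks. Taking $C$ large makes both $pr$ and $r$ large.

*Case 1: $h\le r/6$.* Use all $h$ pairs. The set $S$ contains at least $r/2$ singleton blocks, so (1) is at most $e^{-c_1hpr/4}$. There are at most $r^{6h}$ partitions with this value of $h$. For large $C$, the sum over $h$ is at most $2e^{-c_1pr/8}$.

*Case 2: $h>r/6$.* Put $\Phi=\sum_B\log(1+p|B|)$, and give each index in $B$ the weight $\log(1+p|B|)/|B|$. Use the $\lfloor h/2\rfloor\ge r/18$ lightest pairs. Then $S$ has weight at least $\Phi/2$, and by concavity the sum in (1) is at least this weight. So (1) is at most $e^{-2c_2r\Phi}$, where $c_2=c_1/72$.

The number of partitions with block sizes $m_1,m_2,\dots$ is at most $\exp(\sum_im_i\log(r/m_i))$. We claim that, for large $C$ and all $1\le m\le r$,
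$$m\log(r/m)\le c_2r\log(1+pm).$$
If $pm\le1$, the right side is at least $c_2prm/2\ge m\log r$. If $pm>1$, the right side is at least $c_2r\log2$, which suffices when $m/r$ is below an absolute constant $x_0>0$. If $m/r\ge x_0$, then $pm\ge x_0pr$ is large, and the right side exceeds $r$.

Each list of block sizes thus contributes at most $e^{-c_2r\Phi}$, where $\Phi\ge\log(1+pr)$. There are at most $2^r$ lists, so Case 2 contributes at most $e^{-r}$. This proves part 1.

**Part 2.** Let $R_{ij}$ be the number of $\Gamma$-orbits on $V_i\times V_j$, so that $\sum_lR_{il}\ge R$. These numbers are inner products of permutation characters, which gives $R_{ij}^2\le R_{ii}R_{jj}$. Given $i\ne j$, we may therefore assume $R_{ij}\le R_{ii}$, and then $\sum_{l\ne j}R_{il}\ge R/2$.

It follows that at least $(R/2-1)/2$ bits affect the in-degree on $V_i$ but not the in-degree on $V_j$. By the Kolmogorov–Rogozin inequality, the two degrees agree with probability $O(1/\sqrt{pR})$. Summing over $i,j$ proves part 2.

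For the last claim, use part 1 when $r$ exceeds a large multiple of $\log R$, and part 2 otherwise. □

### A.3 Proposition 2

*Proof.* Let $G_0$ be the disjoint union of $r$ six-node pieces, all with the same label. Half of them are hexagons and half are pairs of triangles. Let $\Gamma$ be the direct product of their automorphism groups.

Each piece meets $r+O(1)$ orbitals, so with probability at least $r^{-1/2-o(1)}$ no flip touches it. Two pieces share only one orbital. By Chebyshev's inequality, with probability tending to 1 a piece of each kind is untouched. Their nodes receive the same 1-WL color but are not similar. □

### A.4 Theorem 2

The first lemma uses the decoupling method of Costello et al. (2006). Razborov & Viola (2013) use disjoint monomials in a similar way for a single polynomial.

**Lemma 2.** *Let $f_1,\dots,f_k$ be multilinear polynomials of degree at most $d$ in the bits $\xi_\omega$. Let $e_{l,m}$, for $l\le k$ and $m\le s$, be pairwise disjoint sets of $d$ off-diagonal orbitals, with union $U$. Suppose that, for each $l$, the degree-$d$ monomials of $f_l$ contained in $U$ are exactly $e_{l,1},\dots,e_{l,s}$. Then*
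$$\Pr[f_1=\dots=f_k=0]\le\big(C_0/\sqrt{sp^d}\big)^{k/2^d}.$$

*Proof.* Condition on the bits outside $U$. Split $U$ into $d$ blocks, each containing one element of every $e_{l,m}$, and let $\xi'$ be an independent copy of the bits in $U$. Choosing $\xi$ or $\xi'$ on each block gives $2^d$ inputs. By $d$ applications of Cauchy–Schwarz, the $2^d$-th power of the probability in question is at most the probability that all $f_l$ vanish on all these inputs.

The alternating sum over the $2^d$ inputs removes every monomial that misses a block. On the latter event we therefore have
$$\sum_{m=1}^sa_{l,m}\prod_{\omega\in e_{l,m}}(\xi_\omega-\xi'_\omega)=0\qquad(l=1,\dots,k),$$
where $a_{l,m}\ne0$ is the coefficient of $e_{l,m}$. The $ks$ products are independent and symmetric, and each is nonzero with probability at least $p^d$. So the $k$ equations are independent, and each holds with probability at most $C_0/\sqrt{sp^d}$. □

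The second lemma is a version of the Johnson bound for list recovery of codes. Write $t=t_b(\Gamma)$.

**Lemma 3.** *Give each node $v$ a set $L(v)$ of orbitals, with $\sum_v|L(v)|\le\lambda n$. Let $Y$ be a set of nodes such that each $y\in Y$ has $\kappa(v,y)\in L(v)$ for at least $\eta n$ nodes $v$. Then $|Y|\le t(\lambda/\eta^2)^b$.*

*Proof.* Let $m(v,\omega)$ count the $y\in Y$ with $\kappa(v,y)=\omega$. Then $\sum_v\sum_{\omega\in L(v)}m(v,\omega)\ge\eta n|Y|$. The Cauchy–Schwarz and Hölder inequalities give
$$\frac{\eta^2n|Y|^2}{\lambda}\le\sum_{v,\omega}m(v,\omega)^2=n\sum_{y,y'\in Y}q(y,y')\le n|Y|^{2-1/b}\,t^{1/b}.$$
Rearranging proves the lemma. □

*Proof of Theorem 2.* Implied constants depend only on $b$. By enlarging $C_b$, we may assume that $n$ is large and that $t\le n^{1/(4b)}$, since otherwise the claimed bound is at least $n$. Put
$$M=24b,\quad k=\binom{24b}{8b},\quad s=\lfloor n^{1/(4b)}\rfloor,\quad N=2ks,\quad\tau=100\cdot2^Mt,\quad\alpha=(t/n)^{1/b}.$$
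As $b\ge2$, we have
$$N^2t\alpha=O(n^{-1/(8b)}),\qquad n(N\alpha)^{2b}=O(n^{-1/4}).\tag{2}$$
Definition 2 has two consequences.

- **(F1)** For a fixed node $u$ and orbital $\omega$, a uniformly random node $z$ satisfies $\kappa(z,u)=\omega$ with probability at most $\alpha$. The same holds for $\kappa(u,z)=\omega$.
- **(F2)** For fixed $v$, uniformly random $w$ and $1\le h\le b$, Jensen's inequality gives $\mathbb E\,q(v,w)^h\le\alpha^h$.

The proof has four steps. The first three depend only on $\Gamma$.

**Step 1: Choosing the marks.**

For a tuple $Z=(z_1,\dots,z_M)$, put $\Omega(w)=\{\kappa(z_i,w)\mid i\le M\}$. An index $i$ is a *direct match* of $v$ with $w$ if $\kappa(z_i,v)=\kappa(z_i,w)$. It is a *cross match* of $v$ with $w$ if $\kappa(z_i,v)=\kappa(z_{i'},w)$ for some $i'\ne i$.

Two nodes are *tied* if they have at least $b+1$ direct matches. Let $T(w)$ be the set of nodes tied to $w$, which includes $w$. Call $w$ *clean* if it is not a mark, $|T(w)|\le\tau$, and no $v\in T(w)$ has a cross match with $w$.

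Choose the marks independently and uniformly, and fix $w$. We have $\mathbb E|T(w)|\le2^Mt$, so $|T(w)|>\tau$ has probability at most $0.01$. If $v\in T(w)$ has a cross match at $i$, then it has $b$ direct matches at other indices. Exposing $z_i$ last and using (F1), we see that such a $v$ exists with probability at most
$$M^22^M\alpha\sum_vq(v,w)^b\le M^22^M\alpha t=o(1).$$
Thus $w$ fails to be clean with probability at most $0.02$. With probability at least $0.8$, at least $0.9n$ nodes are clean.

Call a list $W=(w_1,\dots,w_N)$ *sparse* if no node $v$ has either of the following:

- (a) $4b$ indices, each a cross match of $v$ with some entry of $W$;
- (b) $2b$ indices, each a direct match of $v$ with some entry of $W$ that is not tied to $v$.

Choose the entries of $W$ independently and uniformly, and fix $v$.

In case (a), we have $4b$ equations $\kappa(z_i,v)=\kappa(z_{\pi(i)},w_{\ell(i)})$ with $\pi(i)\ne i$. Every cycle of $\pi$ has length at least two, so we can keep $2b$ indices that contain no cycle. Expose $W$ and the other marks first, and then the kept marks, with $z_{\pi(i)}$ always before $z_i$. By (F1), the kept equations hold with probability at most $\alpha^{2b}$.

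In case (b), assign each index to an entry that witnesses it. Each entry receives some number $h\le b$ of indices. Different entries involve independent random nodes, so by (F2) the assigned matches hold with probability at most $\alpha^{2b}$.

In each case there are $O(N^{2b})$ possible systems of $2b$ equations. By (2), $W$ is sparse with probability $1-o(1)$ over $Z$ and $W$. We can therefore **fix $Z$** so that at least $0.9n$ nodes are clean and a random $W$ is sparse with probability at least $1/2$.

**Step 2: Bounding the exceptions.**

For a node $x$, put $\Omega_x(w)=\Omega(w)\cup\{\kappa(w,x)\}$. Let $Y_x$ be the set of nodes $y$ for which at least $n/10$ clean nodes $w$ have some $v\in T(w)$ with $\kappa(v,y)\in\Omega_x(w)$. Define $Y$ in the same way, with $\Omega(w)$ in place of $\Omega_x(w)$. Then $Y\subseteq Y_x$ for every $x$.

A node $v$ is tied to at most $2^M\tau$ clean nodes. Indeed, the nodes that match $v$ directly on a given set of $b+1$ indices are pairwise tied, so if one of them is clean, there are at most $\tau$ of them.

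Let $L(v)$ be the union of $\Omega_x(w)$ over the clean nodes $w$ tied to $v$. Lemma 3 applies to $Y_x$ with $\lambda=(M+1)\tau$ and $\eta=1/(10\cdot2^M\tau)$. Hence, for a suitable $C_b$,
$$|Y|\le|Y_x|\le C_bt^{3b+1}\le C_bt^{4b}.\tag{3}$$

**Step 3: Isolating monomials.**

Fix $x\notin Y$ and $y\notin Y_x$. For each of the $k$ sets $J\subseteq\{1,\dots,M\}$ of size $8b$, define
$$f_J=\sum_v\Big(\prod_{i\in J}\xi_{\kappa(z_i,v)}\Big)\big(\xi_{\kappa(v,x)}-\xi_{\kappa(v,y)}\big).$$
Using $\xi_\omega^2=\xi_\omega$, regard $f_J$ as a multilinear polynomial of degree at most $d=8b+1$. After one round, the color of $v$ determines every $\xi_{\kappa(z_i,v)}$. So if $x$ and $y$ have the same color after two rounds, all $f_J$ vanish.

Call $w$ *usable* if it is clean, $w\ne x$, and every $v\in T(w)$ satisfies
$$\kappa(v,x)\notin\Omega(w)\quad\text{and}\quad\kappa(v,y)\notin\Omega_x(w).\tag{4}$$
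At least $0.7n-1$ nodes are usable. We claim that some list $W$ has all of the following properties.

- **(W1)** It is sparse.
- **(W2)** At least $ks$ entries are usable.
- **(W3)** If $\ell\ne\ell'$, $w_\ell$ is clean and $v\in T(w_\ell)$, then $\Omega(v)\cup\{\kappa(v,x),\kappa(v,y)\}$ is disjoint from $\Omega_x(w_{\ell'})$.
- **(W4)** For every $v$, fewer than $2b$ positions $\ell$ have $\kappa(w_\ell,x)\in\Omega(v)$.

For a random list, (W1) has probability at least $1/2$, and (W2) has probability $1-o(1)$. By (F1) applied to $w_{\ell'}$, (W3) fails with probability $O(N^2\tau\alpha)$. Again by (F1), (W4) fails with probability at most $n(NM\alpha)^{2b}$. Both bounds are $o(1)$ by (2), which proves the claim.

Fix such a list. Assign $s$ usable entries to each $J$, using no entry twice. For an entry $w$ assigned to $J_w$, put
$$e(w)=\{\kappa(z_i,w)\mid i\in J_w\}\cup\{\kappa(w,x)\}.$$
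These orbitals are off-diagonal, because $w$ is neither a mark nor $x$. They are distinct, by cleanness and by (4) with $v=w$. The sets $e(w)$ are pairwise disjoint by (W3). Let $U$ be their union.

We now verify the hypothesis of Lemma 2. A degree-$d$ monomial of $f_J$ contained in $U$ comes from a node $v$ and a choice $u\in\{x,y\}$ for which
$$\kappa(z_i,v)\ \ (i\in J),\qquad\kappa(v,u)\tag{5}$$
are $d$ distinct elements of $U$.

By (W4), more than $6b$ indices in $J$ are direct or cross matches of $v$ with assigned entries. By (W1), fewer than $4b$ of them are cross matches. So more than $2b$ are direct matches, and (W1) shows that $v$ is tied to some assigned entry $w$.

By (W3), all orbitals in (5) lie in $e(w)$, so they form exactly this set. Now (4) forces $u=x$ and $\kappa(v,x)=\kappa(w,x)$. The remaining orbitals in (5) are then the $\kappa(z_i,w)$ with $i\in J_w$. Since $v$ has no cross match with $w$, we get $J=J_w$.

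Thus the only degree-$d$ monomials of $f_J$ contained in $U$ are the $e(w)$ with $J_w=J$. Each has a positive coefficient, because all contributions have $u=x$ and $v=w$ contributes.

**Step 4: Conclusion.**

We have $p^d\ge n^{-0.09/b}$, so $C_0/\sqrt{sp^d}\le n^{-1/(16b)}$ for large $n$. Also $k\ge3^{8b}$. By Lemma 2, the nodes $x$ and $y$ receive the same color with probability at most
$$n^{-(3/2)^{8b}/(32b)}\le n^{-10},$$
where we used $b\ge2$.

With probability at least $1-n^{-8}$, all pairs with $x\notin Y$ and $y\notin Y_x$ are therefore separated. Every color class then either lies in $Y$, or contains some $x\notin Y$ and lies in $Y_x$. The theorem follows from (3). □

### A.5 Proposition 3

*Proof.* Write $\Delta=\Delta(\Gamma)$.

**Part 1.** For each $z$, at most $\Delta$ nodes $w$ have $\kappa(z,w)=\kappa(z,v)$. Hence $\sum_wq(v,w)^2\le\sum_wq(v,w)\le\Delta$. Also $\Delta^2/n\le\Delta$.

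**Part 2.** The two terms in Definition 2 are at most 2 and 1, respectively.

**Part 3.** The orbital $\kappa(u,v)$ determines the symplectic product $\langle u,v\rangle$ up to sign. Hence $\Delta/n\le4/|F|$, and $q(v,w)\le4/|F|$ whenever $w\ne\pm v$. Since $n(4/|F|)^{m+1}\le1$, we get $t_{m+1}(\Gamma)\le3$.

Given $m-1$ marks, choose $u\ne0$ orthogonal to all of them. The transvections $v\mapsto v+a\langle v,u\rangle u$, for $a\in F$, belong to $\Gamma$ and fix the marks. They move any $v$ with $\langle v,u\rangle\ne0$ to $|F|$ different nodes.

**Part 4.** Here $\Delta\le2$, so part 1 applies. Fewer than $n/2$ marks are all fixed by one of the transpositions. □

### A.6 Corollary 1

*Proof.* Put $M=24b$ and $K=C_bt^{4b}$.

**Part 1.** By Theorem 2, $G\in\mathcal C(M,K)$ with the stated probability. Membership is decided by trying all $n^M$ tuples.

For fixed $K$, colored graphs with classes of size at most $K$ have a polynomial-time canonical labelling (Babai & Luks, 1983). Apply it to the refined coloring of each successful tuple, with the colors ordered in an isomorphism-invariant way. The resulting set of renumbered copies of $G$ depends only on the isomorphism type of $G$. Let $\varphi_G$ be a numbering that gives the lexicographically least copy.

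**Part 2.** For $v\ne w$, the number of nodes $z$ with $\xi_{\kappa(z,v)}\ne\xi_{\kappa(z,w)}$ has mean at least $p(\gamma n-2)$. Each bit affects at most $2\Delta$ of these comparisons, and there are at most $2n$ such incidences in total. By the bounded differences inequality, the number is below $\beta n$, where $\beta=\gamma p/2$, with probability $e^{-\Omega(n/\Delta)}$. We have $n/\Delta\ge(n/t)^{1/b}$. So with probability tending to 1, every two in-neighborhoods differ in at least $\beta n$ nodes, and the conclusion of Theorem 2 holds.

Fix such a graph and add $L$ uniformly random marks, where $K(1-\beta)^L<\beta$. A given node then shares its two-round color with another node with probability less than $\beta$. For some choice of marks, fewer than $\beta n$ nodes lie in non-singleton classes. Every two in-neighborhoods then differ at a uniquely colored node, so a third round separates all nodes. □

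### A.7 Theorem 3

*Proof.* Theorem 2 of Morris et al. (2024) states that their two architectures are orbit-equivariant on graphs whose orbits orbit-1-WL identifies. Together with our Theorem 1, this gives part 1. Part 4 follows from our Theorem 2.

**Part 2.** The running time follows from A.6. The class $\mathcal C(M,K)$ is closed under isomorphism, and outside it the model $f$ is equivariant. Inside it,
$$f(G)_v=g(\varphi_G\cdot G)_{\varphi_G(v)},$$
where $g$ is the underlying GNN with each node's index appended to its label. For any $\sigma$, the permutation $\psi=\varphi_G^{-1}\varphi_{\sigma\cdot G}\,\sigma$ is an automorphism of $G$, and $f(\sigma\cdot G)_{\sigma(v)}=f(G)_{\psi(v)}$. Since $\psi$ permutes each orbit, $f$ is orbit-equivariant.

**Part 3.** Theorem 2(1) of Morris et al. (2024) states that GNNs with appended indices approximate every node-labelling function on graphs of bounded size. Choose $g$ to approximate $h$. Then $f(G)_v$ approximates $h(\varphi_G\cdot G)_{\varphi_G(v)}$. Because $h$ is orbit-equivariant, these values form the same multiset on each orbit as the values $h(G)_v$. □
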